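# Optimization for Approximate Submodularity without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximization of a monotone submodular function through an oracle with persistent errors. Optimal guarantees are known when errors on different sets are independent, whereas worst-case errors of vanishing size rule out every constant approximation. We show that symmetry can replace independence. The errors may be correlated in any way, provided that their joint distribution is unchanged when the elements are renamed. Under any cardinality constraint, we obtain a $1-1/e-\delta$ approximation in polynomial time from relative errors of constant size $\delta^{O(1)}$, and a constant approximation from relative errors of any constant size. For the intersection of $P$ matroids we approach $1/(4P+1)$ under additive errors that are inverse polylogarithmic in the rank.

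## 1 Introduction

An algorithm that maximizes a monotone submodular function $f:2^N\to\mathbb R_+$ often sees only a surrogate $\tilde f$. The discrepancy is persistent, so repeating a query does not help. Which kinds of discrepancy still allow optimization?

Two extremes are understood. If the errors are chosen adversarially, a relative error of $n^{-1/2+\beta}$, where $n=|N|$ and $\beta>0$, already excludes every constant approximation with polynomially many queries [HoS16, HS17]. If the errors are i.i.d. across sets, Hassidim and Singer [HS17, HS18] recover the optimal ratio $1-1/e$ under a cardinality constraint $k$. They regard the i.i.d. assumption as crucial. Their extensions allow correlations only between nearby sets, at distance $O(1)$ or $O(\sqrt k)$ depending on $k$.

Independence is a demanding assumption, since it posits a separate random draw for each of the $2^n$ sets. Many natural errors have a common cause:

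- **Hidden attributes.** Each item has an i.i.d. attribute that the model $f$ omits, and the error on $S$ is a function of the collection of attributes in $S$. Overlapping sets then have strongly correlated errors.
- **Systematic bias.** The surrogate is distorted by a random factor that depends on $|S|$ in an arbitrary way.
- **Semi-random instances.** An adversary who knows $f$ and the algorithm writes down an arbitrary table of errors. The names of the elements in the table are then shuffled once, at random.

These errors, like i.i.d. errors, are *exchangeable*: their joint distribution does not depend on the names of the elements. We show that for bounded errors this property suffices.

### 1.1 Our Contribution

- **The optimal ratio under arbitrary exchangeable errors.** For every $k$ we obtain $1-1/e-\delta$ from errors of size $\delta^{O(1)}$, independently of $n$ and $k$. When $k\le\delta^2n$, a greedy algorithm tolerates errors of size $\delta^2$ and loses only $O(\delta)$.
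- **A constant ratio for large errors.** If $\tilde f$ is within a factor $\gamma\ge2$ of $f$ and the error is exchangeable, the ratio is $\gamma^{-O(1)}$.
- **Intersections of matroids.** For $P$ matroids we approach $1/(4P+1)$ under additive errors of size $1/\mathrm{poly}(P,\log k)$.
- **Joint symmetry matters.** If the errors are only identically distributed, no constant ratio is possible.

To our knowledge, these are the first constant-factor guarantees for general monotone submodular functions under errors of constant size whose correlations need not decay. Since the errors are bounded, the guarantees also apply to maximizing $\tilde f$ itself.

### 1.2 Technical Overview

**Definition.** *A random function $\eta:2^N\to[-\epsilon,\epsilon]$ is an **exchangeable error of size $\epsilon$** if $S\mapsto\eta(\sigma(S))$ has the same distribution as $\eta$ for every permutation $\sigma$ of $N$. In the **multiplicative model** the oracle is $\tilde f=e^\eta f$. In the **additive model** it is $\tilde f=f+\eta$, and $f$ is normalized so that $\mathtt{OPT}\le1$.*

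Here $\mathtt{OPT}$ is the largest value of $f$ on a feasible set. The algorithm knows $\epsilon$ and nothing else about the distribution of $\eta$. As in earlier work, it may query infeasible sets. Our guarantees hold in expectation over the error and the algorithm's coins.

**Theorem.** *There is an absolute constant $c$ such that for every fixed $\delta\in(0,1/2]$ there is a randomized polynomial-time algorithm with the following property. For every non-negative monotone submodular $f$, every $k$, and every exchangeable error of size at most $\delta^c$, it returns a set $S$ of size at most $k$ with*
$$\mathbb E f(S)\ge(1-1/e-\delta)\,\mathtt{OPT}$$
*in the multiplicative model, and $\mathbb Ef(S)\ge(1-1/e)\mathtt{OPT}-\delta$ in the additive model.*

Earlier algorithms average $\tilde f$ over nearby sets until the error disappears. That is impossible here. Take random signs $\sigma_i$ and $\eta(S)=\epsilon\sin(\sum_{i\in S}\sigma_i/\sqrt k)$. After averaging over the addition of up to $k$ random elements, a typical marginal still has error of order $\epsilon/\sqrt k$. The marginals we need to compare have order $1/k$.

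We instead treat the error as a bounded potential. We average over a random set of *random density*, which makes the errors of the marginals nearly cancel when summed over all elements. To hide a good element whose identity it does not know, the error must depress many elements, and so it must inflate others. When the algorithm accepts an inflated element, the error on its current solution rises. The total rise is at most $2\epsilon$.

The difficulty is that the current solution gradually reveals which elements are good. When $k/n$ is small, we control this by comparing runs in which two elements trade names. When $k/n$ is large, we examine each element only once and show that the algorithm makes too few mistakes to reveal much. The single examination also gives our result for matroids.

**Theorem.** *In the additive model, for the intersection of $P$ matroids whose largest feasible set has size $k$, and for $0<\epsilon\le1$ and $0<\delta\le1/20$, a randomized polynomial-time algorithm returns a feasible set of expected value at least*
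$$\frac{1-O(\delta)}{4P+1}\,\mathtt{OPT}-O\!\left(\epsilon P^2\delta^{-5}\log^3(4k/\epsilon)\right).$$

We have not optimized the exponent $c$. We also do not know whether $1-1/e$ is attainable for a general matroid under errors of constant size.

**Paper organization.** Section 2 develops the averaging technique. Section 3 treats cardinality constraints and Section 4 treats matroids. Appendices A–C contain the deferred proofs. Lower bounds are in Appendix D, an extension is in Appendix E, and further related work is in Appendix F.

## 2 The Random-Rate Mean Approximation

For a set function $u$, write $u_S(i)=u(S+i)-u(S)$. Let $O$ be an optimal solution, and assume $\mathtt{OPT}>0$. Fix $\delta\le1/10$ with $1/\delta$ an integer.

**Labels.** An exchangeable $\eta$ has the same distribution as $\eta\circ\pi$ for an independent uniform permutation $\pi$. By conditioning, we may therefore assume that $\eta(S)=\eta_0(\pi(S))$ for a fixed, unknown $\eta_0$. We call $\pi(i)$ the *label* of $i$.

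**A common form for the two models.** Consider a cardinality constraint, with $|O|=k$. If $k\le2/\delta$, exhaustive search on $\tilde f$ loses only $2\epsilon$, or a factor $e^{2\epsilon}$. So assume $k>2/\delta$.

In the additive model put $g=f$ and $h(z)=z$.

In the multiplicative model, let $B$ be the first $1/\delta$ elements of $O$ in greedy order. Then $f_B(o)\le\delta f(B)$ for all $o\in O$. We guess $B$ by enumeration. We also guess a power of two that rescales $\mathtt{OPT}$ into $[1/2,1]$, using $\max_i\tilde f(\{i\})$ to list the candidates. We run the algorithm for every guess with $\tilde f(B)>0$ and keep the output with the largest $\tilde f$. This loses a factor $e^{2\epsilon}$ against the correct guess, which does not depend on $\pi$.

For the correct guess, replace $N,k,O,f$ by $N\setminus B$, $k-|B|$, $O\setminus B$, $f(B\cup\cdot)$. The optimum is unchanged, the error remains exchangeable, and $k/n$ does not increase. Now $f(\emptyset)\ge1/(2+2k)$ and
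$$f_X(o)\le\delta f(X)\qquad\text{for all }X\subseteq N,\ o\in O.\tag{1}$$
Put $g=\ln f$ and $h(z)=e^z$.

In both models we now have $k\ge1/\delta$ and $f=h(g)$, where $h$ is convex and increasing and $g$ is monotone submodular. We can query $\tilde g=g+\eta$.

**Definition.** *Let $R^r$ contain each element independently with probability $1-e^{-r}$, and let $u^r(S)=\mathbb E\,u(S\cup R^r)$. Put $q=\delta k/n$, and let $R$ be $R^r$ with $r$ uniform in $[q,2q]$. The **random-rate mean** of $u$ is $\bar u(S)=\mathbb E\,u(S\cup R)$. We write $G=\bar g$ and $\tilde G=G+\bar\eta$.*

**Lemma 2.1.** *The value $\bar\eta(S)$ lies in $[-\epsilon,\epsilon]$ and depends on $\pi$ only through $\pi(S)$. Moreover, $|\sum_i\bar\eta_S(i)|\le2\epsilon/q$ for every $S$.*

*Proof.* The first statement holds because the distribution of $R$ is invariant under permutations. For any $u$ we have $\frac d{dr}u^r(S)=\sum_iu^r_S(i)$, and hence
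$$\sum_i\bar u_S(i)=\frac{u^{2q}(S)-u^q(S)}q.\tag{2}$$
Apply this to $\eta$. □

The next two lemmas do not involve the error and are proved in Appendix A. Order $O$ arbitrarily and put $v_o=f_{O_{<o}}(o)$, so that $\sum_ov_o\le\mathtt{OPT}$.

**Lemma 2.2.** *Let $F$ be $G$ or any $g^r$. For every $S$ and $z\ge F(S)$,*
$$\sum_{o\in O}\min\{h'(z)F_S(o),\,v_o\}\ge(1-\delta)(\mathtt{OPT}-h(z)).$$

Let TRIM$(S)$ draw $R$ and return a uniform $k$-subset of $S\cup R$, or all of $S\cup R$ if it is smaller.

**Lemma 2.3.** *The expected value of* TRIM$(S)$ *is at least $h(G(S))-2\delta-(|S|-k)^+/k$. In the multiplicative model, if $|S|\le k$, it is also at least $e^{G(S)-2\delta}$.*

**Evaluating expectations.** We describe our algorithms with exact expectations. Each is the mean of a polynomially bounded quantity, so sampling estimates it to any inverse-polynomial accuracy. Every comparison involving such an expectation includes a fresh uniform perturbation from an interval of inverse-polynomial length. The sampled and exact algorithms therefore make identical decisions, except with an inverse-polynomial probability of our choice. We omit this negligible loss.

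### 2.1 Scanning a Pool

Suppose we can evaluate $\tilde u=u+\chi$, where $u$ is fixed and $\chi(S)\in[-\epsilon,\epsilon]$ is a function of $\pi(S)$. A *scan* takes a pool $V\subseteq N$, a rate $s\in(0,1]$, and a set $A$ disjoint from $V$ that does not depend on how labels are arranged inside $V$.

Every $i\in V$ draws an arrival time $\tau_i$ uniformly from $[0,1]$. The elements with $\tau_i\le T:=1-\delta$ are examined in order of arrival. When $i$ is examined, let $Q_i$ contain each later element of $V$ independently with probability $r$, where $r$ is uniform in $[0,s]$. Define
$$\hat w_i=\mathbb E_{Q_i}\,\tilde u_{A\cup Q_i}(i),\qquad w_i=\mathbb E_{Q_i}\,u_{A\cup Q_i}(i).$$
We add $i$ to $A$ if $\hat w_i\ge\theta_i$, and $a_i$ indicates this event.

The threshold $\theta_i$ may be any function of the *past*. The past consists of the algorithm's coins, including the arrival times, the labels outside $V$, and the labels of earlier arrivals. Let $m_i$ count $i$ together with the later elements of $V$, and put
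$$w_i'=\mathbb E[\hat w_i\mid\text{past}],\qquad\lambda_i=\frac{2\epsilon}{sm_i},\qquad\beta=2\epsilon(1+\ln(1/\delta)).$$

The state at time $t$ does not depend on the order of later arrivals, and each waiting element arrives at rate $1/(1-t)$. So if $X_t(i)\ge0$ depends on the arrival times only through the arrivals before $t$, then
$$\mathbb E\sum_{i:\tau_i\le T}X_{\tau_i}(i)=\int_0^T\frac1{1-t}\,\mathbb E\sum_{i:\tau_i>t}X_t(i)\,dt.\tag{3}$$
In particular $\mathbb E\sum_i1/m_i\le\ln(1/\delta)$. Sums of scan quantities always range over the examined elements.

We measure the quality of a decision by
$$\mathrm{reg}(a,x,\theta)=(x-\theta)^+-a(x-\theta).$$
This is zero if $a=\mathbf 1\{x\ge\theta\}$ and $|x-\theta|$ otherwise. It is 1-Lipschitz in $x$.

**Lemma 2.4.** *In every scan, $|w_i'-w_i|\le\lambda_i$, and*
$$\Big|\mathbb E\sum_ia_i(\hat w_i-w_i)\Big|\le\beta,\qquad\mathbb E\sum_i\mathrm{reg}(a_i,w_i',\theta_i)\le\beta+\mathbb E\sum_ia_i\lambda_i.$$

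*Proof.* Number $V$ in order of arrival. Let $A_i$ be the set after step $i$, let $Q_0$ be drawn from all of $V$, and put
$$\psi_i=\hat w_i-w_i,\qquad\Xi_i=\mathbb E_{Q_i}\chi(A_i\cup Q_i),\qquad\Xi_i^-=\mathbb E_{Q_i}\chi(A_{i-1}\cup Q_i).$$
Then $\Xi_i=\Xi_i^-+a_i\psi_i$. Because $Q_i$ is symmetric, these quantities depend on the later labels only as a set. Hence $A_{i-1}$ is determined by the past, and given the past, $\pi(i)$ is uniform among the $m_i$ remaining labels.

Let $\varphi(r)$ be the mean of $\chi(A_{i-1}\cup Q)$ when $Q$ contains each of $i,i+1,\dots$ with probability $r$. This function is determined by the past. Let $\psi_i^r$ denote $\psi_i$ at a fixed $r$. The derivative $\varphi'(r)$ is the sum of the values of $\psi_i^r$ over the $m_i$ possible labels, so $\mathbb E[\psi_i^r\mid\text{past}]=\varphi'(r)/m_i$. Also $\Xi_{i-1}-\Xi_i^-=\frac1s\int_0^sr\psi_i^r\,dr$. Therefore
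$$w_i'-w_i=\frac{\varphi(s)-\varphi(0)}{sm_i},\qquad\mathbb E[\Xi_{i-1}-\Xi_i^-\mid\text{past}]=\frac1{m_i}\Big(\varphi(s)-\frac1s\int_0^s\varphi\Big).$$
Their absolute values are at most $\lambda_i$ and $2\epsilon/m_i$, respectively. The first displayed bound now follows from
$$\sum_ia_i\psi_i=\Xi_{\rm last}-\Xi_0+\sum_i(\Xi_{i-1}-\Xi_i^-).$$

Finally, $a_i(\hat w_i-\theta_i)=(\hat w_i-\theta_i)^+$. By Jensen's inequality its conditional mean is at least $(w_i'-\theta_i)^+$. Thus
$$\mathbb E\,\mathrm{reg}(a_i,w_i',\theta_i)\le\mathbb E\,a_i(\hat w_i-w_i')\le\mathbb E\,a_i\psi_i+\mathbb E\,a_i\lambda_i.$$
Sum over $i$. □

## 3 The Random-Rate Greedy for Cardinality Constraints

### 3.1 Analysis for $k\le\delta^2n$

In this regime we run the greedy algorithm on $\tilde G$.

**Algorithm 1** RR-GREEDY

```
S_0 ← ∅
for t = 0, ..., k−1:
    draw ζ_t(i) uniformly from [0, δ/k] for every i
    give each i ∉ S_t the score G̃(S_t + i) − G̃(S_t) + ζ_t(i)
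    S_{t+1} ← S_t + (the element of highest score)
return TRIM(S_k)
```

Let $\Delta_t$ be the winning score in iteration $t$. Define the *price* of $i\notin S_t$ as $p_t(i)=\Delta_t-\bar\eta_{S_t}(i)$. Given the history, the price depends only on the label of $i$. Since no score exceeds $\Delta_t$,
$$0\le G_{S_t}(i)\le p_t(i).\tag{4}$$
Put $D_t=\Delta_t+8\epsilon/(\delta k)$. By Lemma 2.1 the average price is at most $D_t$, so $D_t\ge0$.

We track progress by $Z_t=G(\emptyset)+2\epsilon+\sum_{j<t}D_j$. The scores telescope, which gives
$$G(S_t)\le Z_t\le G(S_t)+\delta+9\epsilon/\delta.\tag{5}$$
Finally, define
$$d_t=h'(Z_t)D_t+\delta\,\mathtt{OPT}/k,\qquad\mu_t(o)=\min\{h'(Z_t)G_{S_t}(o),\,v_o\}.$$
With an exact oracle we would have $\mu_t(o)\le d_t$. Our main lemma says that the *ratio* is still about one on average.

**Lemma 3.1.** *For every $o\in O$,*
$$\mathbb E\sum_{t<k}\frac{\mu_t(o)}{d_t}\le k+1+4\delta k^2\frac{v_o}{\mathtt{OPT}}.$$

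*Proof.* Fix the perturbations. Consider the *restricted run*, which uses the same $\tilde G$ but may not select $o$. We mark its quantities with a circle.

There are $n-t-1\ge n/2$ elements outside $S_t^\circ+o$. Their prices are non-negative, as in (4). By Lemma 2.1, their marginal errors sum to at least $-2\epsilon/q-2\epsilon\ge-4\epsilon n/(\delta k)$. Their average price is therefore at most $D_t^\circ$.

For $j\notin S_t^\circ$, including $j=o$, put
$$U_t(j)=\frac{\min\{h'(Z_t^\circ)\,p_t^\circ(j)^+,\ v_o\}}{d_t^\circ},$$
and put $U_t(j)=0$ for $j\in S_t^\circ$. Then
$$\sum_{j\ne o}U_t(j)\le n-1,\qquad0\le U_t(j)\le M:=\frac{kv_o}{\delta\,\mathtt{OPT}}.$$

For $j\ne o$, let $\pi'$ be $\pi$ with the labels of $o$ and $j$ exchanged. Let $\mathcal E_j$ be the event that the restricted run selects $j$ under neither $\pi$ nor $\pi'$. This event is invariant under the exchange. Each run selects $k$ elements, so $\sum_j\Pr[\neg\mathcal E_j]\le2k$.

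On $\mathcal E_j$ the two runs select the same elements with the same scores. Indeed, if they agree so far, Lemma 2.1 shows that every element other than $o$ and $j$ has the same score in both, and both winners are among those elements. Thus $U_t(o)$ under $\pi$ equals $U_t(j)$ under $\pi'$, and $\mathbb E[U_t(o)\mathbf 1_{\mathcal E_j}]=\mathbb E[U_t(j)\mathbf 1_{\mathcal E_j}]$. Averaging over $j$ gives
$$\mathbb E\,U_t(o)\le1+\frac{2kM}{n-1}\le1+4\delta k\frac{v_o}{\mathtt{OPT}}.$$

Now return to the actual run. If $o\in S_t$, then $\mu_t(o)=0$. Otherwise $S_t=S_t^\circ$, $Z_t=Z_t^\circ$ and $\Delta_t=\Delta_t^\circ+x$ for some $x\ge0$. Moreover, $x>0$ only if $o$ is selected in iteration $t$. By (4), $G_{S_t}(o)\le p_t^\circ(o)+x$, so
$$\frac{\mu_t(o)}{d_t}\le\frac{U_t(o)d_t^\circ+h'(Z_t)x}{d_t^\circ+h'(Z_t)x}\le U_t(o)+\mathbf 1\{x>0\}.$$
The indicator is one at most once. Summing over $t$ proves the lemma. □

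**Theorem 3.2.** *Let $k\le\delta^2n$, and put $\alpha=1-\delta-\frac{1+5\delta}{e(1-\delta)}=1-1/e-O(\delta)$. For an exchangeable error of any size $\epsilon$,* RR-GREEDY *obtains expected value at least*

- *$\alpha\,\mathtt{OPT}-3\delta-9\epsilon/\delta$ in the additive model;*
- *$e^{-3\delta-10\epsilon/\delta}\,\alpha\,\mathtt{OPT}$ in the multiplicative model, including the loss from guessing.*

*Proof.* Let $K_t=\sum_o\mu_t(o)/d_t$. Lemma 3.1 and $k\ge1/\delta$ give $\mathbb E\sum_tK_t\le(1+5\delta)k^2$.

Let $\Gamma_t=\mathtt{OPT}-h(Z_t)-t\delta\,\mathtt{OPT}/k$, so that $\Gamma_0\le\mathtt{OPT}$. Convexity of $h$ gives $\Gamma_{t+1}\le\Gamma_t-d_t$. Lemma 2.2 and (5) give $K_td_t\ge(1-\delta)\Gamma_t$. If $\Gamma_k>0$, then every $\Gamma_t$ and $K_t$ is positive, and
$$\Gamma_k\le\mathtt{OPT}\cdot\exp\Big(-(1-\delta)\sum_t\frac1{K_t}\Big)\le\mathtt{OPT}\cdot\frac{\sum_tK_t}{e(1-\delta)k^2}.$$
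The last step uses $e^{-y}\le1/(ey)$ and $\sum_t1/K_t\ge k^2/\sum_tK_t$. The final bound also holds when $\Gamma_k\le0$, and it is linear in the $K_t$. Taking expectations gives $\mathbb E\,h(Z_k)\ge\alpha\,\mathtt{OPT}$. Now apply (5) and Lemma 2.3. □

**Corollary 3.3.** *In the multiplicative model, for every fixed $\epsilon$ and every $k$, a polynomial-time algorithm obtains ratio $\Omega(e^{-100\epsilon})$.*

*Proof.* If $k\le n/100$, use Theorem 3.2 with $\delta=1/10$, for which $\alpha>1/4$. Otherwise a uniform $k$-set has ratio at least $1/100$. □

### 3.2 Analysis for $k>\delta^2n$

Now a typical element has a substantial chance of being selected, so exchanging labels may change the run. We use a single scan instead.

Set $\epsilon=\delta^c$ for a large absolute constant $c$. We may assume $n\ge\delta^{-c}$, since otherwise exhaustive search takes constant time. The letter $C$ denotes quantities bounded by $\delta^{-O(1)}$, with exponents that do not depend on $c$. Taking $c$ large thus makes $C\epsilon^{1/4}$ and $C/n$ smaller than $\delta$.

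Let $S_t$ be the set accepted before time $t$. We control its size with the penalty and price
$$\Psi_t=\delta\Big(1+\frac1{\delta k}\Big)^{|S_t|}e^{-(1+1/\delta)t},\qquad p_t=\frac{\Psi_t}{\delta k}.$$

**Algorithm 2** RR-SCAN

```
draw ζ_i uniformly from [0, δ/n] for every i
scan the pool N with oracle G̃ and rate s = √ε, starting from ∅:
    accept i, arriving at time t, if h′(G̃(S_t)) · ŵ_i ≥ p_t + ζ_i
return TRIM(S_T)
```

This is a valid scan, because $\tilde G(S_t)$ depends only on labels of earlier arrivals.

The true score of $i$ at time $t$ is $x_t(i)=h'(G(S_t))G_{S_t}(i)$. Write
$$x_i=x_{\tau_i}(i),\qquad\vartheta_i=p_{\tau_i}+\zeta_i,\qquad\rho_i=\mathrm{reg}(a_i,x_i,\vartheta_i).$$
Call $i$ a *mistake* if $a_i\ne\mathbf 1\{x_i\ge\vartheta_i\}$. The following claims are proved in Appendix B.

**Claim 3.4.** *For all $S$ and $r\ge0$, we have $1/C\le h'(G(S))\le C$ and $h(G(S))\le C$, as well as*
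$$\sum_iG_S(i)\le C,\qquad\sum_i\big(G_S(i)-G_S^r(i)\big)\le Cr.$$

**Claim 3.5.** *We have $\mathbb E\sum_i\rho_i\le C\sqrt\epsilon$, and the expected number of mistakes is at most $C\epsilon^{1/4}n$.*

Put $\Phi_t=h(G(S_t))-\Psi_t$ and $y_t(i)=(x_t(i)-p_t)^+$. Between arrivals, $\Phi$ grows at rate $\Psi_t+kp_t$. An acceptance raises $\Psi$ by exactly $p_t$. So, by convexity of $h$, the arrival of $i$ at time $t$ changes $\Phi$ by at least
$$a_i(x_i-\vartheta_i)=(x_i-\vartheta_i)^+-\rho_i\ge y_t(i)-\delta/n-\rho_i.$$

Let $\omega(t)=e^{(1-\delta)(t-T)}\in[1/e,1]$, and add up the changes of $\omega(t)\Phi_t$. We have $\Phi_0\ge-\delta$ and $(1-\delta)\Phi_t+\Psi_t\ge(1-\delta)h(G(S_t))$. With (3) and Claim 3.5 this gives
$$\mathbb E\,\Phi_T\ge\int_0^T\omega(t)\,\mathbb E\Big[(1-\delta)h(G(S_t))+kp_t+\frac1{1-t}\sum_{o\in O:\tau_o>t}y_t(o)\Big]dt-3\delta.\tag{6}$$
All three terms in the brackets are non-negative, and $\Phi_T\le C$. Hence
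$$\int_0^T\mathbb E\,p_t\,dt\le C/n.\tag{7}$$

Inequality (6) involves only the elements of $O$ that have yet to arrive. The next lemma shows that they represent all of $O$.

**Lemma 3.6.** *For every $t\le T$,*
$$\mathbb E\,\frac1{1-t}\sum_{o\in O:\tau_o>t}y_t(o)\ge\mathbb E\sum_{o\in O}y_t(o)-O(\delta).$$

*Proof.* Call $o$ *heavy* if $G_\emptyset(o)>M/n$, for a parameter $M$, and *light* otherwise. By Claim 3.4 there are at most $Cn/M$ heavy elements.

A heavy element that has not arrived is counted in full on the left. One that was accepted has $y_t(o)=0$. One that was rejected has $y_t(o)\le Cx_o\le C(\vartheta_o+\rho_o)$, by submodularity and Claim 3.4. By (3), (7) and Claim 3.5, the rejected heavy elements contribute at most $C/M+C\sqrt\epsilon$ in expectation. Choose $M=\delta^{-O(1)}$ to make this $O(\delta)$.

Every light element now has $0\le y_t(o)\le C/n$. Fix the perturbations. For a fixed $W\subseteq N$, define the *$W$-run* to use the true test $x_i\ge\vartheta_i$ and to reverse its outcome exactly when $i\in W$. This run does not involve $\pi$. The actual run coincides with the $W$-run in which $W$ is its set of mistakes.

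In a $W$-run, condition on the elements accepted before $t$ and on their arrival times. This fixes the trajectory up to $t$, and hence every $y_t(o)$. For each remaining element $i$, the conditioning says only that either $\tau_i\ge t$, or $\tau_i$ is a time at which $i$ would be rejected along this trajectory. The remaining arrival times are therefore conditionally independent, and each exceeds $t$ with probability at least $1-t$. By Hoeffding's inequality,
$$\sum_{o\text{ light},\ \tau_o>t}y_t(o)\ge(1-t)\sum_{o\text{ light}}y_t(o)-\delta^2\tag{8}$$
fails with probability at most $e^{-n/C_1}$, where $C_1=\delta^{-O(1)}$.

Choose $\nu=\delta^{O(1)}$ so that the number of sets of size at most $\nu n$, which is at most $(e/\nu)^{\nu n}$, is below $e^{n/(2C_1)}$. Take a union bound over these sets, and apply Markov's inequality to Claim 3.5. The actual run then violates (8) with probability at most $e^{-n/(2C_1)}+C\epsilon^{1/4}/\nu$. Since $\sum_oy_t(o)\le C$, this event costs at most $\delta$ for large $c$. Dividing (8) by $1-t\ge\delta$ completes the proof. □

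**Theorem 3.7.** *For $k>\delta^2n$,* RR-SCAN *obtains expected value at least $(1-1/e)\mathtt{OPT}-O(\delta)$.*

*Proof.* By Lemma 2.2,
$$kp_t+\sum_oy_t(o)\ge\sum_ox_t(o)\ge(1-\delta)\big(\mathtt{OPT}-h(G(S_t))\big).$$
By Lemma 3.6, the expectation inside (6) is thus at least $(1-\delta)\mathtt{OPT}-O(\delta)$. Integrating,
$$\mathbb E\,\Phi_T\ge\big(1-e^{-(1-\delta)^2}\big)\mathtt{OPT}-O(\delta).$$

To bound the size of $S_T$, take logarithms in the definition of $\Psi_T$. Use $\ln(1+1/(\delta k))\ge1/(\delta k+1)$, $(1+1/\delta)T\le1/\delta$ and $\ln z\le z/e$. Since $k\ge\delta^{-2}$, we get
$$|S_T|\le(\delta k+1)\frac{1+\Psi_T/e}\delta\le k(1+\delta+\Psi_T).$$
By Lemma 2.3 the output has expected value at least $\mathbb E\,\Phi_T-3\delta$. □

In the multiplicative model $\mathtt{OPT}\ge1/2$, so this loss is also a relative loss. Theorems 3.2 and 3.7, with $\delta$ rescaled by an absolute constant, prove the first theorem of Section 1.2.

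## 4 Approximation Algorithm for Matroids

We work in the additive model with $0<\epsilon\le1$ and $\delta\le1/20$. Let $\mathcal F$ be the intersection of $P$ matroids, and delete the infeasible singletons. We add to $f$ a known modular function with weights uniform in $[0,\epsilon/n]$. This supplies the perturbations required in Section 2 and changes all values by at most $\epsilon$. Every measured marginal is then at most 4.

A uniformly random set may be far from feasible, so we divide the ground set into pools. Repeatedly remove a maximal feasible set from the remaining elements, obtaining $I_1,I_2,\dots$. Let $N_j$ be the union of those $I_t$ with $\min_{t'\le t}|I_{t'}|\in[2^j,2^{j+1})$, and let $t_j$ be the number of these sets. There are at most $L=1+\lfloor\log_2k\rfloor$ nonempty pools.

Maximal feasible subsets of a set differ in size by a factor of at most $P$. Hence $|O\cap N_j|\le P2^{j+1}$. Since $|N_j|\ge2^jt_j$,
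$$|O\cap N_j|/|N_j|\le2P/t_j.\tag{9}$$

Put $s_j=\delta/(PLt_j)$. In this section, $R$ contains each $i\in N_j$ independently with probability $s_j$. Its vector of marginals lies in $b\cdot\mathrm{conv}(\mathcal F)$ for $b=\delta/P$. For such a vector, the monotone contention resolution schemes of [CVZ14, Theorems 1.3, 1.4 and Lemma 1.6] give a feasible subset of $R$ that retains a $((1-e^{-b})/b)^P\ge1-\delta/2$ fraction of $\mathbb Ef(R)$. They run in polynomial time, up to an arbitrarily small loss, and do not query $f$. We thus obtain $S'\in\mathcal F$ with
$$\mathbb Ef(S')\ge(1-\delta)\,\mathbb Ef(R).\tag{10}$$

The algorithm scans the pools and maintains a feasible set by the exchange rule of [Bad11, CK15]. A threshold test certifies only that a weight exceeds the threshold. To certify the weight itself, we occasionally *audit* an element at a random higher threshold. Put $J=\ln(4k/\epsilon)$ and $\Lambda=J/\delta^3$.

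**Algorithm 3** RR-MATROID-SCAN

```
A ← ∅, S ← ∅
for each pool N_j, scan it with oracle f̃, rate s_j and current set A.
On examining i:
    for each matroid in which S + i has a circuit, choose an element
        of least weight ŵ on that circuit, other than i
    X_i ← the set of chosen elements
    θ_i ← θ⁰_i := max{2ŵ(X_i), Λλ_i}
    with probability δ, audit i:
        θ_i ← max{θ⁰_i, Y}, where ln Y is uniform in [ln(ε/k), ln 4]
    if ŵ_i ≥ θ_i:  A ← A + i,  S ← (S \ X_i) + i
return whichever of S and S′ has larger f̃
```

Let $O'$ be the set of elements of $O$ that are examined and not audited. Put $\epsilon^\star=\epsilon P^2L^2J/\delta^5$. The following lemmas concern the final sets $A$ and $S$, and are proved in Appendix C.

**Lemma 4.1.** *We always have $\hat w(A)\le2\hat w(S)$ and $\hat w(A)+2\sum_{o\in O'\setminus A}\hat w(X_o)\le4P\hat w(S)$.*

**Lemma 4.2.** *We have $(1-9\delta)\,\mathbb E\hat w(S)\le\mathbb Ef(S)+O(\epsilon^\star)$.*

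**Theorem 4.3.** RR-MATROID-SCAN *returns a feasible set of expected value at least $\frac{1-O(\delta)}{4P+1}\mathtt{OPT}-O(\epsilon^\star)$.*

*Proof.* No scan involves the labels of later pools, so Lemma 2.4 applies to each. An accepted element has $\lambda_i\le\hat w_i/\Lambda$. Writing $\mathrm{reg}_i=\mathrm{reg}(a_i,w_i',\theta_i)$, we obtain
$$\mathbb Ew(A)\le\mathbb E\hat w(A)+L\beta,\qquad\mathcal R:=\mathbb E\sum_i\mathrm{reg}_i\le L\beta+\mathbb E\hat w(A)/\Lambda.\tag{11}$$

Each element of $O$ lies in $O'$ with probability at least $1-2\delta$. Take $R$ independent of the run, and add the elements of $A\cup O'$ to it in order of examination. Since $R$ stochastically contains every $Q_i$, submodularity gives
$$(1-2\delta)\mathtt{OPT}\le\mathbb Ef(O')\le\mathbb Ef(R)+\mathbb Ew(A)+\mathbb Ew(O'\setminus A).$$

For $o\in O'\setminus A$ we have $w_o\le2\hat w(X_o)+2\Lambda\lambda_o+\mathrm{reg}_o$. By symmetry of the arrival times and (9),
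$$\mathbb E\sum_{o\in O'}\lambda_o\le\sum_j\frac{2P}{t_j}\cdot\frac{2\epsilon\ln(1/\delta)}{s_j}=O(\epsilon^\star/\Lambda).$$
Combining these bounds with (11) and Lemma 4.1,
$$(1-2\delta)\mathtt{OPT}\le\mathbb Ef(R)+(4P+2\delta)\,\mathbb E\hat w(S)+O(\epsilon^\star).$$
By (10) and Lemma 4.2, one of $\mathbb Ef(S)$ and $\mathbb Ef(S')$ meets the stated bound. The final comparison loses $O(\epsilon)$. □

## A The Random-Rate Mean

*Proof of Lemma 2.2.* The left side is non-decreasing in $z$ and the right side is decreasing, so take $z=F(S)$. Write $F(S)=\mathbb Eg(X)$, where $X$ is $S$ together with the random set. Put $b_o=f_{X\cup O_{<o}}(o)$. Then
$$0\le b_o\le\min\{f_X(o),v_o\},\qquad\sum_ob_o\ge\mathtt{OPT}-f(X).$$
In the additive model it remains only to take expectations.

In the multiplicative model, (1) gives $F_S(o)=\mathbb E\ln(1+f_X(o)/f(X))\ge(1-\delta)\mathbb E[b_o/f(X)]$. Let $H=\mathbb E[1/f(X)]$, which is at least $e^{-z}$ by Jensen's inequality. Put $c_o=\mathbb E[b_o/f(X)]/H$. Then $c_o\le v_o$ and $e^zF_S(o)\ge(1-\delta)c_o$. Finally,
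$$\sum_oc_o\ge\mathtt{OPT}-1/H\ge\mathtt{OPT}-e^z.\qquad\square$$

*Proof of Lemma 2.3.* Let $X=S\cup R$, and note that $\mathbb E|R|\le2\delta k$. If $|X|\ge k$, a uniform $k$-subset of $X$ has expected value at least $kf(X)/|X|$. In particular $f(X)\le|X|/k$, since $\mathtt{OPT}\le1$. Trimming therefore loses at most $(|X|-k)^+/k$. The first bound follows from $\mathbb Ef(X)\ge h(G(S))$.

For the second bound, the expected value is at least
$$\mathbb E\frac{f(X)}{1+|R|/k}\ge\mathbb E\,e^{g(X)-|R|/k}\ge e^{G(S)-2\delta}.\qquad\square$$

## B The Scan for Large Cardinality

*Proof of Claim 3.4.* We have $f(N)\le n/k\le\delta^{-2}$ and $q\ge\delta^3$. In the multiplicative model, Lemma 2.2 shows that $y(r)=e^{g^r(\emptyset)}$ satisfies $y'\ge(1-\delta)(\mathtt{OPT}-y)$. Hence $y(q/2)\ge q/8$. This proves the bounds on $h$ and $h'$.

It also shows that, in both models, $\varphi(r)=g^r(S)$ varies by at most $C$ on $[q/2,\infty)$. The function $\varphi$ is non-decreasing and concave, so $\varphi'(q)\le C$. Equation (2) now gives $\sum_iG_S(i)\le C$. Since $(u^r)^{r'}=u^{r+r'}$, it also gives $\sum_iG_S^r(i)=(\varphi(2q+r)-\varphi(q+r))/q$. Subtracting,
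$$\sum_i\big(G_S(i)-G_S^r(i)\big)\le\frac{\varphi(q+r)-\varphi(q)}q\le\frac{r\varphi'(q)}q\le Cr.\qquad\square$$

*Proof of Claim 3.5.* Let $S$ be the current set when $i$ arrives, and let $H_i=h'(\tilde G(S))\le C$. The scan uses the threshold $\vartheta_i/H_i$. Since $\mathbb E\sum_i\lambda_i\le C\sqrt\epsilon$, Lemma 2.4 gives
$$\mathbb E\sum_i\mathrm{reg}(a_i,H_iw_i',\vartheta_i)\le C\sqrt\epsilon.$$

The set $R^{2s}$ stochastically contains $Q_i$, so $G^{2s}_S(i)\le w_i\le G_S(i)$. Also $|H_i-h'(G(S))|\le C\epsilon$. Hence
$$|x_i-H_iw_i'|\le C\big(\epsilon G_\emptyset(i)+\lambda_i+G_S(i)-G_S^{2s}(i)\big).$$
By (3) and Claim 3.4, the right side sums to at most $C\sqrt\epsilon$ in expectation. The Lipschitz property of $\mathrm{reg}$ proves the first assertion.

At most $n\epsilon^{-1/4}\sum_i\rho_i$ mistakes have $|x_i-\vartheta_i|>\epsilon^{1/4}/n$. Since $\zeta_i$ is independent of $x_i-p_{\tau_i}$, each element has $|x_i-\vartheta_i|\le\epsilon^{1/4}/n$ with probability at most $2\epsilon^{1/4}/\delta$. This proves the second assertion. □

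## C Approximation Algorithm for Matroids

The first proof is the usual analysis of the exchange rule [Bad11, CK15], included for completeness.

*Proof of Lemma 4.1.* Accepted weights are positive, and $\hat w(A\setminus S)=\sum_{i\in A}\hat w(X_i)\le\hat w(A)/2$. This is the first inequality.

Assign each evicted element to one matroid that chose it when it was evicted. Let $E_l$ be the set assigned to matroid $l$. For $z>0$, let $A^z=\{i\in A:\hat w_i\ge z\}$.

An element of $E_l\cap A^z$ is spanned in matroid $l$ by the rest of the circuit that evicted it. The rest of that circuit lies in $A^z$, and those of its members that belong to $E_l$ are evicted strictly later. By backward induction on eviction time, $A^z\setminus E_l$ spans $A^z$ in matroid $l$.

If matroid $l$ chose an element of weight at least $z$ when $o\in O'\setminus A$ was examined, then $A^z$ spans $o$. Since $O$ is independent, there are at most $|A^z\setminus E_l|$ such elements $o$. Integrating over $z$ and summing over $l$,
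$$\sum_{o\in O'\setminus A}\hat w(X_o)\le P\hat w(A)-\hat w(A\setminus S).$$
The left side of the second inequality is therefore at most $(2P-1)\hat w(A)+2\hat w(S)\le4P\hat w(S)$. □

*Proof of Lemma 4.2.* Put $\varrho_i(y)=(y-w_i')^+\mathbf 1\{\hat w_i\ge y\}$, so that $\varrho_i(\theta_i)\le\mathrm{reg}_i$. Define
$$V_i=\int_{\theta_i^0}^\infty\varrho_i(y)\,\frac{dy}y.$$
Since $s_jm_i\le k$, we have $\theta_i^0\ge\epsilon/k$. The integrand vanishes above 4. The audit coins of $i$ are independent of $(\hat w_i,w_i',\theta_i^0)$, so
$$\mathbb E\sum_i\varrho_i(\theta_i^0)\le2\mathcal R,\qquad\mathbb E\sum_iV_i\le J\mathcal R/\delta.$$

Let $i$ be accepted, and put $z=\max\{\theta_i^0,w_i'/(1-\delta)\}$. For $z\le y\le\hat w_i$ we have $\varrho_i(y)/y\ge\delta$, so $\hat w_i\le z+V_i/\delta$. Also $(1-\delta)z\le w_i'+\varrho_i(\theta_i^0)$. Thus
$$(1-\delta)\hat w_i\le w_i+\lambda_i+\varrho_i(\theta_i^0)+V_i/\delta.$$

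Submodularity gives $w(S)\le f(S)$. Summing over $S$ and using (11),
$$(1-\delta)\mathbb E\hat w(S)\le\mathbb Ef(S)+\frac{\mathbb E\hat w(A)}\Lambda+\frac{3J\mathcal R}{\delta^2}\le\mathbb Ef(S)+4\delta\,\mathbb E\hat w(A)+O(\epsilon^\star).$$
Now use $\hat w(A)\le2\hat w(S)$. □

## D Lower Bounds

The zero error is exchangeable, so the ratio $1-1/e$ cannot be improved with polynomially many queries [NW78]. We show that symmetry of the marginal distributions alone is not enough.

**Claim D.1.** *Fix $\epsilon>0$. Suppose that $\tilde f=e^\eta f$, and that we are promised only that every $\eta(S)$ is uniform in $[-\epsilon,\epsilon]$. Then every algorithm with polynomially many queries has ratio $O(n^{-1/8})$ on some instance with a cardinality constraint.*

*Proof.* We use [HoS16, Theorem 3] with $\beta=1/4$. It states that for every such algorithm there are a monotone submodular $f$ and an oracle $F$ with $|F-f|\le n^{-1/4}f$ on which the algorithm's ratio is at most $2n^{-1/8}$, except with probability $2^{-\Omega(n^{1/8})}$.

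Apply this to the algorithm that draws $U$ uniformly from $[-\epsilon,\epsilon]$ and runs the given algorithm on $e^UF$. Write the resulting hard oracle as $F=e^{\eta_0}f$ with $|\eta_0|\le2n^{-1/4}$. Let $\eta(S)$ be $\eta_0(S)+U$, reduced modulo $2\epsilon$ into $[-\epsilon,\epsilon)$. Every $\eta(S)$ is uniform. With probability at least $1-2n^{-1/4}/\epsilon$ no value wraps around, and then $e^\eta f=e^UF$. □

## E Extensions

Large independent noise can be added on top of the correlated error. Fix $\epsilon,\delta,M>0$. In the additive model, let $\eta$ be the sum of an exchangeable error of size $\epsilon/2$ and an independent family of i.i.d. mean-zero errors in $[-M,M]$. We claim that Theorem 3.2 still holds, up to $o(1)$, whenever $(4/\delta)\ln\ln n\le k\le\delta^2n$.

Its proof uses the size of $\eta$ only to bound $\bar\eta$, $\eta^q$ and $\eta^{2q}$ by $\epsilon$ on sets of size at most $k$. In each of these averages, no set has weight above $e^{-q(n-k)}\le e^{-\delta k/2}$. By Hoeffding's inequality, the probability that one of the bounds fails is at most
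$$6(n+1)^k\exp\big(-\epsilon^2e^{\delta k/2}/(8M^2)\big)=o(1).$$
The event that they all hold is invariant under relabeling, so conditioning on it preserves exchangeability.

## F More Related Work

For independent noise, Huang et al. [HWYZ22] reduced the query complexity of [HS18], identified a flaw in its matroid argument, and obtained $(1-1/e)/2$ for one matroid. Bhawalkar et al. [BCF+25] obtained $1-1/e$ for matroids of rank $\Omega(\log^2n)$ and treated non-monotone objectives. For worst-case errors, the greedy algorithm tolerates relative errors of order $1/k$ [HoS16], and a recent optimal-ratio algorithm for matroids loses $O(k)$ times the additive error [Agg26].

### F.1 Comparison with Previous Work

The algorithms of [HS17, HS18, HWYZ22, BCF+25] rely on concentration to show that an average of oracle values is close to the corresponding average of $f$. In our model this is false, and the error in a measured marginal may far exceed the marginal itself. Conversely, those works allow unbounded independent noise, and several give high-probability guarantees, so our theorems do not contain theirs.

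We borrow several ideas. Smoothing by adding elements comes from [HS17, HS18], and partial enumeration is standard [Svi04]. The observation that an unselected element does not affect a greedy run is central to [BENW15]. The fact that rejected elements are represented among future arrivals underlies the random-order algorithms of [ASS19, LRVZ21]. The weight $\omega(t)$ follows the distorted objectives of [HFWK19], and the union bound over mistakes is a description-length argument in the spirit of [DFH+15]. The new ingredients are the use of the error as a potential in Lemmas 2.1 and 2.4 and the price argument of Lemma 3.1.
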